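\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Kwide}{\mathcal{K}^{\mathrm{wide}}}
\newcommand{\Kdeep}{\mathcal{K}^{\mathrm{deep}}}
\newcommand{\chired}{\chi^{\mathrm{red}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}

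\title{The Complexity of Support Identification by Reduced-Space Methods for Strongly Convex Group-Sparse Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many iterations a reduced-space method needs to find the nonzero groups of the minimizer of a smooth convex function plus a group sparsity-inducing regularizer. An iteration consists of one full gradient evaluation and one minimization over a working set of groups; the cost of that minimization is not counted. Suppose that the solution has $s$ nonzero groups, with norms $w_1\ge\dots\ge w_s$, and that the smooth function is strongly convex with condition number $\kappa$. We prove that the classical method that adds the $m$ most violated groups to the working set reaches the solution within
\[
O\Big(\frac{\kappa s}{m}+\sum_{j=1}^s\min\Big\{1,\frac{\sqrt{\kappa}\,w_j^2}{w_j^2+\dots+w_s^2}\Big\}\Big)
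\]
iterations. No nondegeneracy condition is needed, restricted forms of strong convexity suffice, and the method uses neither momentum nor knowledge of $\kappa$ or $s$. For $\kappa\ge64$ and sufficiently many groups, the bound is optimal up to an absolute constant for \emph{every} list of norms, among all randomized methods that add at most $m$ groups per iteration and evaluate gradients only at points supported on the working set. The analysis also shows that the Lawson--Hanson algorithm solves a full-column-rank nonnegative least-squares problem in at most $4\kappa s$ outer iterations, and it removes the logarithmic factors from the sparsity guarantees for orthogonal matching pursuit under restricted strong convexity.
\end{abstract}

\section{Introduction}\label{sec.introduction}

Let $f:\R^n\to\R$ be smooth and convex, let $\{\Gcal_i\}_{i=1}^{n_\Gcal}$ be a partition of the variables into groups, and let $[x]_i$ be the subvector of $x$ indexed by $\Gcal_i$. For positive weights $\{\lambda_i\}$, we consider the group-regularized problem~\cite{YL06}
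\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x):=f(x)+r(x),\quad\text{where}\quad r(x):=\sum_{i=1}^{n_\Gcal}\lambda_i\|[x]_i\|.
\end{equation}
When few groups are nonzero at the solution, an effective strategy is to hold most groups at zero and minimize over the others, typically by a second-order method. The full gradient is then needed only to decide which groups to release. The value of this strategy depends on how many full gradients must be evaluated, and how many groups must be released, before the working set contains the optimal support.

Our starting point is the method {\tt FaRSA-Group} of Curtis, Dai, and Robinson~\cite{CDR20}. They motivate it in part by the apparent lack of worst-case support identification guarantees for second-order methods. Their own identification result is asymptotic, and it assumes strong convexity and nondegeneracy. Their framework also lets the user release anything from the single most violated group to all violated groups, which raises the question of how this choice affects identification.

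We answer these questions for methods that solve each reduced problem accurately. Let the solution have $s$ nonzero groups, and call the list $w_1\ge\dots\ge w_s>0$ of their norms its \emph{profile}. For $\kappa>0$, we define the \emph{depth} of the profile as
\begin{equation}\label{def:depth}
D_\kappa(w):=\sum_{j=1}^s\min\Big\{1,\ \frac{\sqrt\kappa\,w_j^2}{w_j^2+\dots+w_s^2}\Big\}.
\end{equation}
The depth never exceeds $s$. It is $O(\sqrt\kappa\log(2s))$ when the norms are comparable, and one additional group, however small, increases it by at most one.

For this summary, suppose that $f$ is strongly convex with condition number $\kappa$ and that the reduced problems are solved exactly. Section~\ref{sec.analysis} weakens both requirements.
\begin{itemize}
\item If the most violated group is released in every iteration, then the solution is reached within $4\kappa s$ iterations, even if zero groups are removed from the working set (Theorem~\ref{thm:linear}).
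\item If the $m$ most violated groups are released and none is removed, then the solution is reached within $8\kappa s/m+12D_\kappa(w)$ iterations. Apart from at most $8\kappa s/m$ iterations, the objective error decreases at the accelerated rate associated with $\sqrt\kappa$ (Theorem~\ref{thm:main}).
\item For every profile, every $m$, every $\kappa\ge64$, and sufficiently many groups, any randomized reduced-space method that releases at most $m$ groups per iteration (Definition~\ref{def:model}) needs at least $(\kappa s/m+D_\kappa(w))/66$ iterations in expectation on some nondegenerate least-squares instance with that profile (Theorem~\ref{thm:lower}).
\end{itemize}
In this regime, therefore, the complexity of support identification is $\Theta(\kappa s/m+D_\kappa(w))$ for each profile. A classical method that knows neither $\kappa$ nor $w$ attains it.

\subsection{State-of-the-art results}

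\textbf{First-order methods.} Nutini, Schmidt, and Hare~\cite{NSH19} bound the number of proximal gradient (PG) iterations before identification by $O(\kappa\log(1/\delta))$, where $\delta$ is a normalized strict complementarity margin. Dai and Robinson~\cite{DR22} give identification bounds for inexact PG methods with overlapping groups. A PG iteration is cheaper than an iteration considered here, but margin-dependent bounds give no information about degenerate problems. Xiao and Zhang~\cite{XZ13} keep PG iterates sparse by homotopy, and Garber~\cite{Gar25} obtains linear rates with sparse updates.

\textbf{Working-set methods.} Adding violated variables and minimizing again is the principle of the Lawson--Hanson algorithm~\cite{LH74}. It was developed for the lasso in~\cite{OPT00} and for the group lasso in~\cite{RF08}; more recent working-set methods include~\cite{JG15,MGS18,BPL26}. Cheng and Wong~\cite{CW22} prove a linear rate for a batch version for quadratic programs under additional assumptions. Fujishige, Kitahara, and V\'egh~\cite{FKV22} bound the iterations of a family of such methods for quadratic objectives by a polynomial in the dimension and a circuit imbalance measure; their result does not require strong convexity. If \emph{all} violators are added and kept, then each iteration captures a group of the optimal support, an observation familiar from Clarkson's algorithm~\cite{Cla95}. This gives $s$ iterations, but no control on the size of the working set.

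\textbf{Greedy sparse approximation.} Without a regularizer, releasing one group at a time is orthogonal matching pursuit (OMP). Under restricted strong convexity, it comes within $\epsilon$ of the value of any $s$-sparse point in $O(\kappa s\log(1/\epsilon))$ iterations; see~\cite{SSZ10}, and~\cite{AY23} for groups. Zhang~\cite{Zha11} obtains exact recovery of a sparse minimizer in $O(\kappa s\log\kappa)$ iterations, with no dependence on the smallest coefficient. That result is the closest predecessor of Theorem~\ref{thm:linear}. Somani et al.~\cite{SGJN18} give related support recovery bounds and show that OMP can require $\Omega(\kappa s)$ iterations. Axiotis and Sviridenko~\cite{AS21} reach sparsity $O(\kappa s)$ with a different algorithm, based on adaptive regularization.

\textbf{Techniques.} Lemmas~\ref{lem:decrease} and~\ref{lem:gap} are composite versions of the standard estimates in~\cite{SSZ10,Zha11}. For smooth problems, it is known that minimization over subspaces containing full gradients can replace momentum~\cite{NZ05,DT20}. One of our hard instances adapts the usual tridiagonal quadratic~\cite{Nes04}. To our knowledge, the counting argument of Lemma~\ref{lem:count}, the depth~\eqref{def:depth}, and the matching bounds for each profile are new.

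\subsection{Notation and assumptions}

All norms are Euclidean, $\nabla_if:=[\nabla f]_i$, and $\supp(x):=\{i:[x]_i\ne0\}$. For a set $\Wcal$ of group indices, $E(\Wcal):=\{x:\supp(x)\subseteq\Wcal\}$, and $[x]_\Wcal$ is the subvector formed by those groups. We write $t_+:=\max\{t,0\}$, and $\one$ is the vector of ones.

Our upper bounds are proved for every regularizer of the form
\begin{equation}\label{def:r}
r(x)=\sum_{i=1}^{n_\Gcal}r_i([x]_i)\quad\text{with}\quad r_i(z):=\sup_{c\in\Ccal_i}c^Tz,
\end{equation}
where each $\Ccal_i$ is nonempty, closed, and convex. The ball of radius $\lambda_i$ gives~\eqref{prob}, the set $(-\infty,0]$ gives a nonnegativity constraint, and $\{0\}$ gives no regularization.

\begin{assumption}\label{ass.first}
The function $f$ is convex and has a Lipschitz continuous gradient. The function $F$ has a minimizer $x_*\neq0$.
\end{assumption}

This assumption is in force throughout. We set $\Scal_*:=\supp(x_*)$, $s:=|\Scal_*|$, and $w_i:=\|[x_*]_i\|$ for $i\in\Scal_*$. The list $w$ is sorted before~\eqref{def:depth} is evaluated, and $w_{\min}$ is its smallest entry. We let $0<L_1\le L_2\le\cdots$ be constants such that
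\begin{equation}\label{def:Lm}
f(x+d)\le f(x)+\nabla f(x)^Td+\tfrac{L_m}{2}\|d\|^2\quad\text{whenever}\quad|\supp(d)|\le m.
\end{equation}
A Lipschitz constant of $\nabla f$ is valid for every $m$, but smaller values often are as well.

\subsection{Organization}

Section~\ref{sec.preliminaries} collects four preliminary lemmas, and Section~\ref{sec.algorithm} states the algorithm. The upper and lower bounds are proved in Section~\ref{sec.analysis}. Section~\ref{sec.consequences} draws consequences for related problems, and Section~\ref{sec.conclusion} concludes.

\section{Preliminaries}\label{sec.preliminaries}

The results of this section are proved in Appendix~\ref{app:proofs}. For a group with $[x]_i=0$, we define its \emph{violation} as
\[
v_i(x):=\dist(-\nabla_if(x),\Ccal_i).
\]
For problem~\eqref{prob}, this is $(\|\nabla_if(x)\|-\lambda_i)_+$, the length of the unit PG step in that group. For $x\in E(\Wcal)$, we measure optimality within the working set $\Wcal$ by
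\[
\chired(x,\Wcal):=\min\{\|[\nabla f(x)+g]_\Wcal\|:g\in\partial r(x)\},
\]
with the value $\infty$ if $\partial r(x)$ is empty. It vanishes exactly when $x$ minimizes $F$ over $E(\Wcal)$.

The first lemma gives the decrease that is available when groups are released.

\begin{lemma}\label{lem:decrease}
Let $x\in\dom r$, and let $\Jcal$ be a set of at most $m$ groups that are zero at $x$. Then some $d\in E(\Jcal)$ satisfies
$F(x+d)\le F(x)-\frac1{2L_m}\sum_{i\in\Jcal}v_i(x)^2$.
\end{lemma}

The second bounds the objective error in terms of the groups missing from the working set.

\begin{lemma}\label{lem:gap}
Let $x\in E(\Wcal)$ with $\chired(x,\Wcal)<\infty$, and let $\bar x\in\dom r$. If $f$ is $\mu$-strongly convex on $E(\Wcal\cup\supp(\bar x))$, then
\[
F(x)-F(\bar x)\le\frac{\chired(x,\Wcal)^2}{2\mu}+\sum_{i\in\supp(\bar x)\setminus\Wcal}\Big(v_i(x)\|[\bar x]_i\|-\frac\mu2\|[\bar x]_i\|^2\Big).
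\]
\end{lemma}

The usual next step is to bound each summand by $v_i(x)^2/(2\mu)$. This yields a linear rate, and hence a logarithm in the iteration bound. We keep the summands as they are, because a summand is positive only when the violation exceeds a threshold proportional to the norm of that group. The next lemma shows that each group can then be charged the same amount, whatever its norm.

\begin{lemma}\label{lem:count}
For $\mu>0$ and positive numbers $w_1,\dots,w_s$, define
\begin{equation}\label{def:Psi}
\Psi(t):=\sum_{i=1}^s\big(tw_i-\tfrac\mu2w_i^2\big)_+.
\end{equation}
Let $\{(\ell_k,h_k]\}$ be pairwise disjoint subintervals of $(0,\infty)$, and let $t_k>0$ satisfy $h_k\le\Psi(t_k)$. Then
\[
\sum_k\frac{h_k-\ell_k}{t_k^2}\le\frac{2s}\mu.
\]
\end{lemma}

The last lemma bounds the depth and shows that it cannot be increased by deleting, merging, or reordering entries.

\begin{lemma}\label{lem:depth}
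For every $\kappa>0$ and every profile $w$, the following hold.
\begin{itemize}
\item[(i)] $D_\kappa(w)\le\min\{s,\ 1+2\sqrt\kappa\ln(\|w\|/w_{\min})\}$.
\item[(ii)] If $\Bcal_1,\dots,\Bcal_T$ are disjoint nonempty sets of indices of $w$ and $a_t^2:=\sum_{i\in\Bcal_t}w_i^2$, then
\[
\sum_{t=1}^T\min\Big\{1,\frac{\sqrt\kappa\,a_t^2}{a_t^2+\dots+a_T^2}\Big\}\le D_\kappa(w).
\]
\end{itemize}
\end{lemma}

\section{Algorithm Framework}\label{sec.algorithm}

Algorithm~\ref{alg:main} is the classical working-set scheme, stated with batches and tolerances. Like {\tt FaRSA-Group}, it uses the PG step to select groups. It differs from that method in solving each reduced problem to a prescribed tolerance before it releases more groups.

\begin{algorithm}[ht]
\caption{Reduced-space method with greedy release.}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} an initial working set $\Wcal_0$, possibly empty.
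\State \textbf{Constants:} $\epsilon\ge0$ and $\Gamma\ge0$.
\For{$k=0,1,2,\dots$}
\State Compute $x_k\in E(\Wcal_k)$ with $\chired(x_k,\Wcal_k)\le\Gamma\epsilon$.\label{line:solve}
\State Evaluate $\nabla f(x_k)$ and set $\nu_k\gets\max\{v_i(x_k):i\notin\Wcal_k\}$, where $\max\emptyset:=0$.
\If{$\nu_k\le\epsilon$}
\State \textbf{return} $x_k$
\EndIf
\State Choose an integer $m_k\ge1$.
\State Let $\Jcal_k$ hold the $m_k$ groups outside $\Wcal_k$ with the largest positive violations.\label{line:J}
\State Choose $\Wcal_{k+1}\supseteq\supp(x_k)\cup\Jcal_k$.\label{line:W}
\EndFor
\end{algorithmic}
\end{algorithm}

In Line~\ref{line:J}, ties are broken arbitrarily. If fewer than $m_k$ groups outside $\Wcal_k$ have a positive violation, then $\Jcal_k$ holds all of them. Line~\ref{line:W} allows zero groups to be removed and further groups to be added by any heuristic. We call a run \emph{nested} if $\Wcal_k\subseteq\Wcal_{k+1}$ for all $k$, and \emph{exact} if $\epsilon=\Gamma=0$.

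Line~\ref{line:solve} involves only the variables in the working set. When $\Gamma\epsilon>0$, it can be carried out by any convergent method for the reduced problem, such as {\tt FaRSA-Group} under the assumptions of~\cite{CDR20}, followed by one reduced PG step. Indeed, if that step has parameter $\alpha$ and maps $x$ to $x^+$, then $\chired(x^+,\Wcal_k)\le\|\nabla f(x^+)-\nabla f(x)\|+\|x^+-x\|/\alpha$.

\section{Analysis}\label{sec.analysis}

We first bound the length of arbitrary runs (Section~\ref{sec.linear}), then that of nested runs (Section~\ref{sec.accel}), and finally prove lower bounds (Section~\ref{sec.lower}). The upper bounds concern any initial segment of a run that satisfies the following assumption.

\begin{assumption}\label{ass.run}
Algorithm~\ref{alg:main} does not stop in iterations $0,\dots,K-1$, and $m_k\le\bar m$ in those iterations. For some $\mu>0$, the function $f$ is $\mu$-strongly convex on $E(\Wcal_k\cup\Scal_*)$ for all $k\le K$. With $L:=L_{\bar m}$ and $\kappa:=L/\mu$, it holds that $\sigma:=1-\Gamma^2\kappa>0$.
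\end{assumption}

Exact runs have $\sigma=1$. We use the notation
\[
\delta_k:=F(x_k)-F(x_*)\quad\text{and}\quad\chi_k:=\Big(\sum_{i\in\Jcal_k}v_i(x_k)^2\Big)^{1/2},
\]
and $\Psi$ denotes the function~\eqref{def:Psi} for the profile of $x_*$. Both upper bounds rest on three inequalities.

\begin{lemma}\label{lem:three}
Under Assumption~\ref{ass.run}, every $k<K$ satisfies
\begin{align}
\delta_k-\delta_{k+1}&\ge\frac{\sigma\chi_k^2}{2L}>0,\label{ineq:dec}\\
\sigma\delta_k&\le\sum_{i\in\Scal_*\setminus\Wcal_k}\big(v_i(x_k)w_i-\tfrac\mu2w_i^2\big),\ \ \text{and}\label{ineq:gap}\\
\delta_k&\ge\frac\mu2\sum_{i\in\Scal_*\setminus\Wcal_k}w_i^2.\label{ineq:growth}
\end{align}
If the algorithm stops in iteration $K$, then $\|x_K-x_*\|\le\rho:=\epsilon\sqrt{\Gamma^2+s}/\mu$.
\end{lemma}

\begin{proof}
Set $e:=\Gamma^2\epsilon^2/(2\mu)=(1-\sigma)\epsilon^2/(2L)$, and let $k<K$. Since $\chi_k\ge\nu_k>\epsilon$, we have $e\le(1-\sigma)\chi_k^2/(2L)$. Lemma~\ref{lem:decrease} and Line~\ref{line:W} provide $y\in E(\Wcal_{k+1})$ with $F(y)\le F(x_k)-\chi_k^2/(2L)$. Lemma~\ref{lem:gap} with $(x,\bar x)=(x_{k+1},y)$ gives $F(x_{k+1})\le F(y)+e$, which proves~\eqref{ineq:dec}.

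Since $F(y)\ge F(x_*)$, we also have $\delta_k\ge\chi_k^2/(2L)$, and therefore $e\le(1-\sigma)\delta_k$. Lemma~\ref{lem:gap} with $(x,\bar x)=(x_k,x_*)$ now yields~\eqref{ineq:gap}.

For each $k\le K$, the restriction of $F$ to $E(\Wcal_k\cup\Scal_*)$ is $\mu$-strongly convex and is minimized at $x_*$. Hence $\delta_k\ge\frac\mu2\|x_k-x_*\|^2$, which implies~\eqref{ineq:growth}. Finally, if $\nu_K\le\epsilon$, then every summand in Lemma~\ref{lem:gap} is at most $\epsilon^2/(2\mu)$. Thus $\delta_K\le(\Gamma^2+s)\epsilon^2/(2\mu)$, and the last claim follows.
\end{proof}

An exact run therefore returns $x_*$ itself. An inexact run determines the support as $\Scal_*=\{i:\|[x_K]_i\|>\rho\}$ whenever $\rho<w_{\min}/2$. Small groups thus affect the accuracy required of the reduced solves, but the iteration bounds~\eqref{bd:linear} and~\eqref{bd:main} below do not depend on $\epsilon$.

\subsection{Complexity result}\label{sec.linear}

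Our first theorem allows groups to leave and reenter the working set any number of times. It involves only the single-group smoothness constant $L_1$.

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass.run}, and with $\kappa_1:=L_1/\mu$,
\begin{equation}\label{bd:linear}
K\le4\kappa_1s/\sigma^2.
\end{equation}
\end{theorem}

\begin{proof}
Since Line~\ref{line:W} allows supersets, every run is also a run with $m_k\equiv1$. Taking $\bar m=1$ does not decrease $\sigma$, so we may assume that $L=L_1$ and $\chi_k=\nu_k$. By~\eqref{ineq:gap}, $\sigma\delta_k\le\Psi(\nu_k)$ for $k<K$. By~\eqref{ineq:dec}, the intervals $(\sigma\delta_{k+1},\sigma\delta_k]$ are disjoint and have length at least $\sigma^2\nu_k^2/(2L_1)$. Lemma~\ref{lem:count} with $t_k=\nu_k$ gives $K\sigma^2/(2L_1)\le2s/\mu$.
\end{proof}

\subsection{Acceleration}\label{sec.accel}

In a nested run, each group of $\Scal_*$ is released at most once. Define
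\[
\Bcal_k:=\Scal_*\cap\Jcal_k\quad\text{and}\quad a_k:=\Big(\sum_{i\in\Bcal_k}w_i^2\Big)^{1/2}.
\]
We partition the iterations according to whether the newly released groups of $\Scal_*$ account for much of the objective error:
\[
\Kdeep:=\{k<K:\chi_ka_k>\sigma\delta_k/2\}\quad\text{and}\quad\Kwide:=\{0,\dots,K-1\}\setminus\Kdeep.
\]
We first show that the batches in $\Kwide$ are small in total.

\begin{lemma}\label{lem:wide}
Under Assumption~\ref{ass.run}, $\sum_{k\in\Kwide}m_k\le8\kappa s/\sigma^2$.
\end{lemma}

\begin{proof}
Set $t_k:=\chi_k/\sqrt{m_k}$. By Line~\ref{line:J}, every $i\notin\Wcal_k\cup\Jcal_k$ has $v_i(x_k)\le t_k$. We split the sum in~\eqref{ineq:gap} into $\Bcal_k$ and the remaining groups, and apply the Cauchy--Schwarz inequality to the first part. This gives
\[
\sigma\delta_k\le\chi_ka_k+\Psi(t_k).
\]
For $k\in\Kwide$, it follows that $\sigma\delta_k/2\le\Psi(t_k)$. By~\eqref{ineq:dec}, the disjoint intervals $(\sigma\delta_{k+1}/2,\sigma\delta_k/2]$ have length at least $\sigma^2m_kt_k^2/(4L)$. Lemma~\ref{lem:count} gives $\sum_{k\in\Kwide}\sigma^2m_k/(4L)\le2s/\mu$.
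\end{proof}

The remaining iterations are governed by $\sqrt\kappa$ and by the depth.

\begin{lemma}\label{lem:deep}
Under Assumption~\ref{ass.run}, a nested run has the following properties.
\begin{itemize}
\item[(i)] $|\Kdeep|\le12D_\kappa(w)/\sigma^2$.
\item[(ii)] For each $\tau>0$, at most $8\sqrt\kappa/\sigma^2$ iterations $k\in\Kdeep$ have $\delta_k\in(\tau/2,\tau]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u_k:=2\delta_k/\mu$ and $\beta:=4\sqrt\kappa\,\sigma^{-3/2}$. For $k\in\Kdeep$, the set $\Bcal_k$ is nonempty, and~\eqref{ineq:dec} gives $\sigma^2\delta_k^2\le4a_k^2\chi_k^2\le8La_k^2(\delta_k-\delta_{k+1})/\sigma$. Equivalently,
\begin{equation}\label{eq:key}
1\le\beta^2a_k^2\,\frac{u_k-u_{k+1}}{u_k^2}\quad\text{for all }k\in\Kdeep.
\end{equation}
We also claim that
\begin{equation}\label{eq:energy}
\sum_{k<K:\,u_k\le U}a_k^2\le U\quad\text{for all }U>0.
\end{equation}
Indeed, let $k_0$ be the first index in this sum, if there is one. Since the run is nested, the sets $\Bcal_k$ with $k\ge k_0$ are disjoint subsets of $\Scal_*\setminus\Wcal_{k_0}$. By~\eqref{ineq:growth}, the sum is at most $u_{k_0}\le U$.

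To prove (i), fix $y>0$, set $U:=\sqrt2\beta y$, and consider the iterations $k\in\Kdeep$ with $a_k^2\le y$. By~\eqref{eq:energy}, those with $u_k\le U$ contribute at most $U$ to the sum of the $a_k^2$. Each of the others satisfies, by~\eqref{eq:key},
\[
1\le\beta^2y\int_{u_{k+1}}^{u_k}\frac{du}{\max\{u,U\}^2}.
\]
The intervals of integration do not overlap, and the integral over $(0,\infty)$ equals $2/U$. Hence there are at most $2\beta^2y/U=\sqrt2\beta$ such iterations, each contributing at most $y$. We conclude that
\begin{equation}\label{eq:lacunary}
\sum_{k\in\Kdeep:\,a_k^2\le y}a_k^2\le2\sqrt2\,\beta y\quad\text{for all }y>0.
\end{equation}
Now list the sets $\{\Bcal_k\}_{k\in\Kdeep}$ in order of nonincreasing $a_k$, and apply Lemma~\ref{lem:depth}(ii). By~\eqref{eq:lacunary} with $y=a_k^2$, every term on the left-hand side of that lemma is at least $\sqrt\kappa/(2\sqrt2\beta)=\sigma^{3/2}/(8\sqrt2)\ge\sigma^2/12$. This proves (i).

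To prove (ii), set $U:=2\tau/\mu$, and sum the square root of~\eqref{eq:key} over the iterations $k\in\Kdeep$ with $u_k\in(U/2,U]$. By the Cauchy--Schwarz inequality and~\eqref{eq:energy}, their number is at most
\[
\frac{2\beta}U\Big(\sum_ka_k^2\Big)^{1/2}\Big(\sum_k(u_k-u_{k+1})\Big)^{1/2}\le2\beta\le\frac{8\sqrt\kappa}{\sigma^2}.\qedhere
\]
\end{proof}

We can now state the main upper bound.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass.run} hold for a nested run with $m_k\ge m$ for all $k<K$. Then
\begin{equation}\label{bd:main}
K\le\frac1{\sigma^2}\Big(\frac{8\kappa s}m+12D_\kappa(w)\Big).
\end{equation}
Moreover, for every $\tau\in(0,\delta_0)$, the number of iterations $k<K$ with $\delta_k>\tau$ is at most
\begin{equation}\label{bd:rate}
\frac8{\sigma^2}\Big(\frac{\kappa s}m+\sqrt\kappa\,\Big\lceil\log_2\frac{\delta_0}\tau\Big\rceil\Big).
\end{equation}
\end{theorem}

\begin{proof}
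Lemma~\ref{lem:wide} gives $|\Kwide|\le8\kappa s/(m\sigma^2)$. Adding Lemma~\ref{lem:deep}(i) proves~\eqref{bd:main}. For~\eqref{bd:rate}, cover $(\tau,\delta_0]$ by $\lceil\log_2(\delta_0/\tau)\rceil$ intervals of the form $(\tau'/2,\tau']$, and apply Lemma~\ref{lem:deep}(ii) to each.
\end{proof}

Because the theorems apply to initial segments, strong convexity is needed only on small subspaces. Suppose that $\Wcal_0=\emptyset$, $m_k\equiv m$, and $\Wcal_{k+1}=\Wcal_k\cup\Jcal_k$, and let $\bar K$ be the right-hand side of~\eqref{bd:main}. Assume that $f$ is $\mu$-strongly convex on every subspace spanned by at most $s+m(\bar K+1)$ groups. Then the algorithm stops by iteration $\lfloor\bar K\rfloor$, since otherwise $K=\lfloor\bar K\rfloor+1$ would contradict~\eqref{bd:main}. For $m\le\kappa$ and $\sigma\ge1/2$, these subspaces have $O(\kappa s)$ groups. The assumption can therefore hold with far fewer data points than variables.

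\subsection{Lower bounds}\label{sec.lower}

We now show that both terms in~\eqref{bd:main} are necessary for every profile. The following model grants a method unlimited computation within its working set, including reduced Hessians and exact reduced solves.

\begin{definition}\label{def:model}
A \emph{reduced-space method with budget $m$} is a possibly randomized procedure that is given the groups, the weights, $\mu$, $L$, and the sorted profile $w$, and that starts from $\Wcal_0=\emptyset$. In iteration $k$ it learns the restriction of $f$ to $E(\Wcal_k)$, receives $\nabla f$ at one point of its choice in $E(\Wcal_k)$, and forms $\Wcal_{k+1}$ by adding at most $m$ arbitrary groups. It has no other access to $f$. Its \emph{identification time} $K_{\mathrm{id}}$ is the first $k$ with $\Scal_*\subseteq\Wcal_k$, and $M_{\mathrm{id}}:=|\Wcal_{K_{\mathrm{id}}}|$. Both are infinite if no such $k$ exists.
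\end{definition}

Methods that remove groups are covered by letting $\Wcal_k$ consist of all groups released so far. As in~\cite{CDR20}, a solution of~\eqref{prob} is \emph{nondegenerate} if $\|\nabla_if(x_*)\|<\lambda_i$ for all $i\notin\Scal_*$.

\begin{theorem}\label{thm:lower}
Let $w$ be any profile of length $s$, let $m\ge1$ and $\lambda_i\equiv\lambda>0$, and let $\mu$ and $L$ be positive with $\kappa:=L/\mu\ge64$. Fix any partition with $n_\Gcal\ge\max\{\kappa s,3ms^2\}$ groups. Call $f$ \emph{admissible} if it is quadratic, its Hessian has eigenvalues in $[\mu,L]$, and the solution of~\eqref{prob} is nondegenerate with profile $w$. For every reduced-space method with budget $m$, the following hold.
\begin{itemize}
\item[(i)] Some admissible $f$ gives $\mathbb E[M_{\mathrm{id}}]\ge\kappa s/16$.
\item[(ii)] Some admissible $f$ gives $\mathbb E[K_{\mathrm{id}}]\ge D_\kappa(w)/50$.
\end{itemize}
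Consequently, some admissible $f$ gives $\mathbb E[K_{\mathrm{id}}]\ge(\kappa s/m+D_\kappa(w))/66$.
\end{theorem}

\begin{proof}
The last claim follows from (i), (ii), and $M_{\mathrm{id}}\le mK_{\mathrm{id}}$.

It suffices to treat groups of size one, so that $n=n_\Gcal$. For larger groups, we use one variable from each group and add $\mu/2$ times the squared norm of the other variables. In each part we construct a quadratic $q$ and a point $x_*\ge0$ with profile $w$ such that
\begin{equation}\label{eq:kkt}
\nabla_iq(x_*)=0\ \text{ for }i\in\Scal_*\quad\text{and}\quad0<\nabla_iq(x_*)<2\lambda\ \text{ for }i\notin\Scal_*.
\end{equation}
Then $x_*$ is a nondegenerate solution of~\eqref{prob} for $f(x):=q(x)-\lambda\one^Tx$. The function $q$ is drawn from a finite family. By conditioning on the random choices of the method, it suffices to bound the average over this family for deterministic methods.

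\smallskip
\noindent\textbf{Part (i): construction.} Let $p:=\lfloor\kappa/8\rfloor$, and reserve $s$ disjoint clusters of $p$ variables. Choose $\eta\in(0,1/12]$ such that $L\eta w_j/(2p)<2\lambda$ for all $j$. In each cluster, independently, choose a hidden index uniformly at random. For the variables $z\in\R^p$ of cluster $j$, with hidden index $h$, define
\[
q_j(z):=\frac L4\Big(\|z\|^2+\frac{(\one^Tz)^2}p-\Big(1+\frac\eta p\Big)z_h^2\Big)-\frac{L(1-\eta)w_j}{2p}\one^Tz.
\]
Let $q$ be the sum of the $q_j$, plus $\frac\mu2x_i^2+\lambda x_i$ for every variable outside the clusters. With $e_h$ the $h$th coordinate vector, $\nabla q_j(w_je_h)=\frac{L\eta w_j}{2p}(\one-e_h)$. Hence~\eqref{eq:kkt} holds at the point that equals $w_j$ at the hidden index of cluster $j$ and is zero elsewhere.

The expression multiplying $L/4$ is at most $2\|z\|^2$. To bound it below, let $z'$ be $z$ without its $h$th entry, and let $y:=\one^Tz'$, so that $y^2\le p\|z'\|^2$. The expression equals
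\[
\|z'\|^2+\frac{(z_h+y)^2-\eta z_h^2}p
\ge\frac{\|z'\|^2}2+\frac{\frac12y^2+(z_h+y)^2-\eta z_h^2}p
\ge\frac{\|z\|^2}{4p},
\]
where we used $\frac12y^2+(z_h+y)^2\ge\frac13z_h^2$. The eigenvalues of $\nabla^2q_j$ thus lie in $[L/(8p),L]\subseteq[\mu,L]$.

\smallskip
\noindent\textbf{Part (i): counting.} Fix $j$ and the hidden indices of the other clusters. At points with $z_h=0$, the term containing $z_h^2$ contributes to neither the value nor the gradient. Until it releases $h$, the method therefore behaves as it does when this term is deleted. The latter run does not depend on $h$. It orders the variables of cluster $j$ by release time, with ties broken by index and unreleased variables placed last. If $K_{\mathrm{id}}<\infty$, then $\Wcal_{K_{\mathrm{id}}}$ contains $h$ and all its predecessors in this order. The expected position of $h$ is $(p+1)/2\ge\kappa/16$. Summing over the clusters proves (i).

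\smallskip
\noindent\textbf{Part (ii): construction.} Let $\theta:=3/\sqrt\kappa\le3/8$. Split the indices of the sorted profile into consecutive blocks $\Bcal_1,\dots,\Bcal_T$. Each block is the shortest initial segment of the remaining indices that carries at least the fraction $2\theta$ of their sum of squares. With $a_t^2:=\sum_{j\in\Bcal_t}w_j^2$ and $A_t:=a_t^2+\dots+a_T^2$, we thus have
\begin{equation}\label{eq:blocks}
a_t^2\ge2\theta A_t.
\end{equation}
The last index of $\Bcal_t$ contributes at most one to~\eqref{def:depth}. The other indices of $\Bcal_t$ have sum of squares below $2\theta A_t$, and their denominators in~\eqref{def:depth} are at least $(1-2\theta)A_t\ge A_t/4$. Together they contribute at most $8\theta\sqrt\kappa=24$. Hence $D_\kappa(w)\le25T$.

Let $\pi:\{1,\dots,s\}\to\{1,\dots,n\}$ be a uniformly random injection. Let $x_*$ equal $w_j$ in position $\pi(j)$ and zero elsewhere. For $\eta\ge0$, set $y_0\equiv1$ and $c_{T+1}:=0$, and for $1\le t\le T$ define
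\[
b_t:=\sum_{j\in\Bcal_t}(w_j+\eta)w_j,\qquad
y_t(x):=\frac1{b_t}\sum_{j\in\Bcal_t}(w_j+\eta)x_{\pi(j)},\qquad
c_t:=(1+\theta)c_{t+1}+\frac{\mu b_t}\theta.
\]
Our quadratic is
\begin{equation}\label{def:chain}
q(x):=\frac\mu2\|x\|^2+\mu\eta\one^Tx+\sum_{t=1}^T\frac{c_t}2\big((1+\theta)y_{t-1}(x)-y_t(x)\big)^2.
\end{equation}
Since $y_t(x_*)=1$ for all $t$, each $j\in\Bcal_t$ satisfies
\[
\nabla_{\pi(j)}q(x_*)=(w_j+\eta)\Big(\mu+\frac{\theta\big((1+\theta)c_{t+1}-c_t\big)}{b_t}\Big)=0.
\]
All other partial derivatives at $x_*$ equal $\mu\eta$. Thus~\eqref{eq:kkt} holds for all small $\eta>0$.

Clearly $\nabla^2q\succeq\mu I$. For the upper bound, first take $\eta=0$, so that $b_t=a_t^2$. Backward induction gives $c_t\le2\mu A_t/\theta$, because~\eqref{eq:blocks} implies $2(1+\theta)A_{t+1}+a_t^2\le2A_t$, where $A_{T+1}:=0$. Using~\eqref{eq:blocks} again, we obtain $c_t\le\mu a_t^2/\theta^2$ and, for $t\ge2$, $c_t\le\mu a_{t-1}^2/\theta^2$. For $d\in\R^n$, let $z_0:=0$ and $z_t:=a_ty_t(d)$ for $t\ge1$. The latter are inner products of $d$ with orthonormal vectors, so
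\[
d^T\nabla^2q\,d\le\mu\|d\|^2+\frac\mu{\theta^2}\sum_{t=1}^T\big((1+\theta)|z_{t-1}|+|z_t|\big)^2
\le\mu\Big(1+\frac{(2+\theta)^2}{\theta^2}\Big)\|d\|^2.
\]
The last factor in parentheses equals $2+\frac43\sqrt\kappa+\frac49\kappa$, which is strictly less than $\kappa$. By continuity, $\nabla^2q\preceq LI$ for all small $\eta>0$. We fix one such $\eta$, the same for all $\pi$, for which~\eqref{eq:kkt} holds.

\smallskip
\noindent\textbf{Part (ii): counting.} Let $f_t$ be obtained from $f$ by keeping only the first $t$ terms of the sum in~\eqref{def:chain}. It depends only on the values of $\pi$ on $\Bcal_1\cup\dots\cup\Bcal_t$. If $\Wcal$ avoids $\pi(\Bcal_t)$ for all $t>k$, then $f$ and $f_{k+1}$ have the same values and full gradients at points of $E(\Wcal)$.

Consider the auxiliary run in which iteration $k\le T-2$ is answered using $f_{k+1}$. (If the method is undefined on the answers it has received, let it add no groups.) Call iteration $k$ \emph{lucky} if it adds a variable in $\pi(\Bcal_t)$ for some $t>k+1$. Given $\pi$ on the first $k+1$ blocks, the added variables are fixed, and each remaining value of $\pi$ is uniform on at least $n-s$ positions. Thus iteration $k$ is lucky with probability at most $ms/(n-s)$. Since $T\le s$ and $n\ge3ms^2$, with probability at least $1/2$ no iteration is lucky.

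In that event, induction on $k$ shows that the true run agrees with the auxiliary run, and that $\Wcal_k$ avoids $\pi(\Bcal_t)$ for all $t>k$ and all $k\le T-1$. Hence $K_{\mathrm{id}}\ge T$. It follows that $\mathbb E[K_{\mathrm{id}}]\ge T/2\ge D_\kappa(w)/50$.
\end{proof}

The exact run of Algorithm~\ref{alg:main} with $\Wcal_0=\emptyset$, $m_k\equiv m$, and $\Wcal_{k+1}=\Wcal_k\cup\Jcal_k$ is a reduced-space method with budget $m$. Under the conditions of Theorem~\ref{thm:lower}, it is therefore optimal up to an absolute constant, for each profile, over all $\mu$-strongly convex functions with $L$-Lipschitz gradient.

The two theorems also describe the effect of the batch size. With $m=\lceil\kappa s/D_\kappa(w)\rceil$, this run reaches $x_*$ within $20D_\kappa(w)$ iterations and releases at most $32\kappa s$ groups. By parts (ii) and (i) of Theorem~\ref{thm:lower}, both quantities then have the optimal order.

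\section{Consequences}\label{sec.consequences}

\subsection{The Lawson--Hanson algorithm}

Consider minimizing $f(x)=\frac12\|Ax-b\|^2$ subject to $x\ge0$. The algorithm of~\cite{LH74} starts from $x=0$ and $\Wcal=\emptyset$. An outer iteration adds to $\Wcal$ an index $j\notin\Wcal$ that maximizes $-\nabla_jf(x)$, and the algorithm stops if no such value is positive. The inner loop computes the unconstrained minimizer $z$ of $f$ over $E(\Wcal)$. If $[z]_\Wcal>0$, then it sets $x\gets z$ and ends. Otherwise it moves $x$ along the segment to $z$ as far as feasibility allows, removes the indices of zero entries from $\Wcal$, and repeats.

\begin{corollary}\label{cor:LH}
Suppose that $A$ has full column rank, with columns $A_j$, and that the solution has $s\ge1$ positive entries. Let $\kappa_1:=\max_j\|A_j\|^2/\lambda_{\min}(A^TA)$. In exact arithmetic, the Lawson--Hanson algorithm performs at most $4\kappa_1s$ outer iterations and solves at most $8\kappa_1s$ least-squares problems.
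\end{corollary}

\begin{proof}
Take $\Ccal_i=(-\infty,0]$, $L_1=\max_j\|A_j\|^2$, and $\mu=\lambda_{\min}(A^TA)$. The point $x_k$ at the start of an outer iteration minimizes $f$ over $E(\supp(x_k))$. Let $j$ be the entering index and $\nu_k:=-\nabla_jf(x_k)>0$. Lemma~\ref{lem:gap} gives $\delta_k\le\Psi(\nu_k)$.

The first point $z$ of the inner loop has $f(z)<f(x_k)$. By convexity, $0>\nabla f(x_k)^T(z-x_k)=-\nu_kz_j$, so $z_j>0$. The first inner step therefore has positive length, and all subsequent inner points have objective value below $f(x_k)$. None of them lies in $E(\supp(x_k))$, so $j$ is not removed during this inner loop.

The function $\psi(y):=\min_{t\in\R}f(y+te_j)$ is convex. Since $j\in\Wcal$, each inner point $y$ and its minimizer $z$ satisfy $\psi(z)\le f(z)\le\psi(y)$. Hence $\psi$ does not increase during the inner loop, and the final minimizer $x_{k+1}$ satisfies
\[
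f(x_{k+1})\le\psi(x_k)\le f(x_k)-\nu_k^2/(2L_1).
\]
Lemma~\ref{lem:count}, applied to the intervals $(\delta_{k+1},\delta_k]$, bounds the number of outer iterations by $4\kappa_1s$. Every least-squares solve either ends an outer iteration or removes an index, and there are no more removals than additions.
\end{proof}

\subsection{Orthogonal matching pursuit}

The counting argument does not require the reference point to be a minimizer. With $r=0$, the next result concerns (group) OMP. It removes the logarithmic factors in the iteration counts of~\cite{SSZ10,Zha11,AY23}, and it shows that OMP itself attains the order of sparsity obtained in~\cite{AS21}.

\begin{corollary}\label{cor:OMP}
Let $\bar x\in\dom r$ have $\bar s\ge1$ nonzero groups, let $\mu>0$, and set $K:=\lfloor4L_1\bar s/\mu\rfloor+1$. Suppose that $f$ is $\mu$-strongly convex on every subspace spanned by at most $K+\bar s$ groups. Then the exact run with $\Wcal_0=\emptyset$, $m_k\equiv1$, and $\Wcal_{k+1}=\Wcal_k\cup\Jcal_k$ has $F(x_k)\le F(\bar x)$ for some $k\le K$.
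\end{corollary}

\begin{proof}
Suppose not, and define $\delta_k$ and $\Psi$ using $\bar x$ in place of $x_*$. Lemma~\ref{lem:gap} gives $0<\delta_k\le\Psi(\nu_k)$, so $\nu_k>0$ and the algorithm does not stop for $k\le K$. Lemma~\ref{lem:decrease} gives $\delta_k-\delta_{k+1}\ge\nu_k^2/(2L_1)$ for $k<K$. Lemma~\ref{lem:count} then yields $K\le4L_1\bar s/\mu$, a contradiction.
\end{proof}

\subsection{Problems without strong convexity}

For exact runs, strong convexity can be replaced by a lower bound on the cost of omitting optimal groups:
\begin{equation}\label{eq:omit}
F(x)-F(x_*)\ge\frac\mu2\sum_{i\in\Scal_*\setminus\supp(x)}w_i^2\quad\text{for all }x\in\R^n.
\end{equation}

\begin{corollary}\label{cor:unique}
If $x_*$ is the unique minimizer of $F$, then~\eqref{eq:omit} holds for some $\mu>0$. For any such $\mu$, exact runs satisfy~\eqref{bd:linear} with $\sigma=1$ and $\kappa_1:=4L_1/\mu$. Exact nested runs with $m\le m_k\le\bar m$ satisfy~\eqref{bd:main} and~\eqref{bd:rate} with $\sigma=1$ and $\kappa:=4L_{\bar m}/\mu$.
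\end{corollary}

\begin{proof}
By lower semicontinuity and uniqueness, $F-F(x_*)$ is bounded away from zero on the sphere of radius $w_{\min}$ about $x_*$. By convexity, the same holds outside this sphere, and the level sets of $F$ are bounded. Thus the reduced problems have solutions. Moreover,~\eqref{eq:omit} holds for small $\mu$, since its sum vanishes inside the sphere and never exceeds $\|w\|^2$.

Inequality~\eqref{ineq:dec} follows from Lemma~\ref{lem:decrease}, and~\eqref{ineq:growth} follows from~\eqref{eq:omit}. The proof of Lemma~\ref{lem:gap}, using only convexity and $\chired=0$, gives $\delta_k\le\sum_{i\in\Scal_*\setminus\Wcal_k}v_i(x_k)w_i$. Doubling this and subtracting~\eqref{ineq:growth} gives~\eqref{ineq:gap} with $2v_i$ in place of $v_i$. Hence~\eqref{ineq:dec}--\eqref{ineq:growth} hold when all violations are doubled and $L$ is replaced by $4L$. The proofs of Theorems~\ref{thm:linear} and~\ref{thm:main} use no other property of $f$.
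\end{proof}

\section{Conclusion}\label{sec.conclusion}

For strongly convex problems with $\kappa\ge64$ and sufficiently many groups, we determined the number of iterations that reduced-space methods with budget $m$ need to capture the optimal support. It is $\Theta(\kappa s/m+D_\kappa(w))$ for every profile $w$, and the classical greedy rule with nested working sets attains it (Theorems~\ref{thm:main} and~\ref{thm:lower}). Strict complementarity plays no role in the upper bounds, and assuming it does not lower the worst case.

These results count full gradient evaluations and released groups. Except in Corollary~\ref{cor:LH}, they do not count the work inside the reduced solves. We leave open whether comparable bounds hold for methods, such as {\tt FaRSA-Group} itself, that may release groups after a single reduced Newton step.

\appendix
\section{Proofs}\label{app:proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:decrease}.}
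For $i\in\Jcal$, let $c_i$ be the projection of $-\nabla_if(x)$ onto $\Ccal_i$, and set $[d]_i:=-(\nabla_if(x)+c_i)/L_m$. Set the other groups of $d$ to zero. Then $\|[d]_i\|=v_i(x)/L_m$. Since $[d]_i$ is normal to $\Ccal_i$ at $c_i$, we have $r_i([d]_i)=c_i^T[d]_i$. Using $[x]_i=0$ and~\eqref{def:Lm}, we obtain
\[
F(x+d)-F(x)\le\sum_{i\in\Jcal}(\nabla_if(x)+c_i)^T[d]_i+\frac{L_m}2\|d\|^2=-\frac1{2L_m}\sum_{i\in\Jcal}v_i(x)^2.
\]

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:gap}.}
The subdifferential of $r$ is a product over the groups, and $\partial r_i(0)=\Ccal_i$. Hence there is $g\in\partial r(x)$ for which $h:=\nabla f(x)+g$ satisfies $\|[h]_\Wcal\|=\chired(x,\Wcal)$ and $\|[h]_i\|=v_i(x)$ for all $i\notin\Wcal$. With $d:=\bar x-x$, strong convexity of $f$ and convexity of $r$ give
\[
F(x)-F(\bar x)\le-h^Td-\tfrac\mu2\|d\|^2.
\]
The groups in $\Wcal$ contribute at most $\|[h]_\Wcal\|^2/(2\mu)$ to the right-hand side. A group $i\notin\Wcal$ has $[d]_i=[\bar x]_i$, so it contributes at most $v_i(x)\|[\bar x]_i\|-\frac\mu2\|[\bar x]_i\|^2$.

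\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:count}.}
Let $\underline t:=\mu w_{\min}/2$. The function $\Psi$ is a piecewise linear, strictly increasing bijection from $[\underline t,\infty)$ onto $[0,\infty)$. Its inverse satisfies $\Psi^{-1}(y)\le t_k$ for $y\in(\ell_k,h_k]$. Since the intervals are disjoint, the substitution $y=\Psi(t)$ gives
\[
\sum_k\frac{h_k-\ell_k}{t_k^2}\le\int_0^\infty\frac{dy}{\Psi^{-1}(y)^2}=\int_{\underline t}^\infty\frac{\Psi'(t)}{t^2}\,dt=\sum_{i=1}^sw_i\int_{\mu w_i/2}^\infty\frac{dt}{t^2}=\frac{2s}\mu.
\]

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:depth}.}
For any ordering of the entries of $w$, let $R_j$ be the sum of the squares of the entries in positions $j,\dots,s$. Define $y_j:=\ln(R_j/R_{j+1})$ for $j<s$ and $y_s:=\infty$. The square of the $j$th entry, divided by $R_j$, equals $1-e^{-y_j}$.

For part (i), use the nonincreasing ordering. Each term of~\eqref{def:depth} is at most one, and for $j<s$ it is also at most $\sqrt\kappa\,y_j$. The claim follows because $\sum_{j<s}y_j=2\ln(\|w\|/w_{\min})$.

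For part (ii), let $\phi(y):=\min\{1,\sqrt\kappa(1-e^{-y})\}$ on $[0,\infty]$. This function is concave and nondecreasing with $\phi(0)=0$, and is therefore subadditive. We first show that $\sum_j\phi(y_j)$ is largest for the nonincreasing ordering, where it equals $D_\kappa(w)$.

Suppose that two adjacent entries have squares $q<p$, in this order, and that the later entries have sum of squares $z$. If $z>0$, then exchanging the two entries replaces the arguments
\[
\ln\frac{p+q+z}{p+z},\ \ \ln\frac{p+z}z\qquad\text{by}\qquad\ln\frac{p+q+z}{q+z},\ \ \ln\frac{q+z}z,
\]
and leaves the others unchanged. The two pairs have the same sum, and $\ln((p+z)/z)$ is the largest of the four numbers. By concavity, the exchange does not decrease $\sum_j\phi(y_j)$. If $z=0$, then the second argument remains infinite and the first increases, so the same conclusion holds. Finitely many exchanges sort the list, which proves the claim.

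Now list first the indices that belong to no $\Bcal_t$, and then those of $\Bcal_1,\dots,\Bcal_T$ in turn. The $t$th term on the left-hand side of (ii) is $\phi$ evaluated at the sum of the $y_j$ over the positions of $\Bcal_t$. By subadditivity, the left-hand side is at most $\sum_j\phi(y_j)\le D_\kappa(w)$.

\end{document}
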